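Claude

*Autonomous unpublished manuscript*

Article

# A Uniform P-Function with No Tame or Gradient Consistent $P_0$ Smoothing for Nonsmooth Complementarity Problems

**Abstract:** Descent methods solve smooth complementarity problems because the $P_0$ property excludes false stationary points. To use this argument for a nonsmooth function, one needs a smoothing function that keeps the property. We construct a piecewise linear uniform P-function on $R^{22}$, with five pieces, for which two broad classes of smoothing functions all fail to keep it. The first class consists of the tame smoothing functions, those definable in an o-minimal structure. It contains every finite formula built from arithmetic operations, roots, exponentials and logarithms. The second consists of the componentwise gradient consistent ones. For every smoothing function in either class and every small smoothing parameter, some principal minor of the Jacobian falls below a fixed negative constant. Consequently, for a translate of the problem that may depend on the smoothing function, the smoothed Fischer-Burmeister gradients tend to zero along a sequence whose limit is not a solution. For gradient consistency with respect to Clarke's generalized Jacobian, an explicit counterexample exists already in $R^3$.

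**Keywords:** nonsmooth complementarity problems; smoothing function; $P_0$-function; gradient consistency; o-minimal structure

## 1. Introduction

Let $F:R^n\to R^n$ be locally Lipschitz continuous. The nonsmooth complementarity problem asks for a vector $x$ such that

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

A matrix is a *P-matrix* (a *$P_0$-matrix*) if all its principal minors are positive (nonnegative). The function $F$ is a *$P_0$-function* if for all $x\ne y$ there is an index $i$ with $x_i\neq y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. It is a *uniform P-function* if there is $\kappa>0$ such that

$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\kappa\|x-y\|^2\qquad\text{for all }x,y.$$

In that case Problem (1) has exactly one solution (see [1]). A $C^1$ function on an open box is a $P_0$-function if and only if its Jacobian $\nabla F$ is a $P_0$-matrix everywhere (see [2]). Throughout, $\|\cdot\|$ is the largest absolute entry of a vector or matrix.

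Wu and Chen [3] gave a smoothing conjugate gradient method for continuously differentiable $P_0+R_0$ functions. Chu, Du and Su [4] admitted locally Lipschitz functions by smoothing $F$ itself. Their convergence theorem concludes that the smoothed merit gradients tend to zero along a subsequence. It does not conclude that Problem (1) is solved. The natural way to obtain this stronger conclusion is to assume that $F$ is a $P_0$-function and to choose a smoothing function that is again a $P_0$-function. We show that the usual kinds of smoothing cannot always provide one, even for a piecewise linear uniform P-function.

We write $\partial F(x)$ for Clarke's generalized Jacobian [5], and $\partial_CF(x)\supseteq\partial F(x)$ for the set of matrices whose $i$th row lies in $\partial F_i(x)$ for each $i$.

**Definition 1** (see [4,6]). Let $B$ be an open box, possibly $R^n$. A map $\tilde F:B\times(0,1)\to R^n$ is a *smoothing function* of $F$ on $B$ if each $\tilde F(\cdot,\mu)$ is $C^1$ and $\tilde F(x,\mu)\to F(x)$ as $\mu\downarrow0$ for each $x\in B$. It is *gradient consistent* if, for each $x\in B$,

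$$\operatorname{dist}\big(\nabla\tilde F(y,\mu),\partial F(x)\big)\to0\qquad\text{as }y\to x,\ \mu\downarrow0.$$

It is *componentwise gradient consistent* if this holds with $\partial_CF(x)$ in place of $\partial F(x)$.

Convolution with a smooth, compactly supported probability density is gradient consistent. Smoothing a formula term by term need not be, so we also consider a second class.

**Definition 2.** A map is *tame* if its graph is definable in an o-minimal expansion of the real field (see [7]). For a smoothing function this refers to the variables $(x,\mu)$ jointly.

By Wilkie's theorem [8], every finite formula made of real constants, arithmetic operations, roots, $\exp$, $\ln$ and case distinctions is tame. So are functions defined from such formulas by minimization or by solving equations. In particular, the square root and exponential smoothings of [4] are tame when applied to any finite max, min or absolute value representation of a piecewise linear function. Periodic functions such as the unrestricted sine are not tame. A tame smoothing function may have unbounded gradients and need not be consistent.

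The Fischer-Burmeister function [9] and its smoothing [10] are the cases $\mu=0$ and $\mu>0$ of

$$\varphi_\mu(a,b)=\sqrt{a^2+b^2+\mu}-a-b.$$

The merit function minimized in [4] is

$$\Psi_\mu(x)=\tfrac12H_\mu(x)^TH_\mu(x),\qquad (H_\mu(x))_i=\varphi_\mu\big(x_i,\tilde F_i(x,\mu)\big).$$

Its gradient is $-(D_1+\nabla\tilde F^TD_2)H_\mu$ with positive diagonal matrices $D_1,D_2$. If $\nabla\tilde F$ is a $P_0$-matrix, the matrix in parentheses is nonsingular, so a stationary point is a zero of $H_\mu$. Theorem 1 below gives a uniform P-function for which every tame or componentwise gradient consistent smoothing function loses the $P_0$ property. Theorem 2 shows that false stationary points then occur for translates of the problem.

Fischer [11] treated locally Lipschitz monotone problems. There the difficulty does not arise, since convolution preserves monotonicity. Gowda and Tawhid [12] studied trajectories for continuous $P_0$-equations, and Song, Gowda and Ravindran [13] gave derivative criteria for nonsmooth P- and $P_0$-functions. It is known that the generalized Jacobian of a piecewise linear homeomorphism can contain singular matrices (see [14]). This alone does not exclude a good smoothing function, whose Jacobians might avoid those matrices. We show by a winding number that in our example the bad matrices cannot be avoided. Topological obstructions to smoothing go back to Munkres [15], and planar approximation with nonnegative Jacobian determinant is studied in [16]. We know of no earlier obstruction for the $P_0$ property.

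Three tools are borrowed, and we prove them in the form needed. They are the matrix completion argument of Johnson and Kroschel [17], the injectivity criterion of Fujisawa and Kuh [18], and the generic convergence of tangential derivatives in definable families (see Schechtman [19]).

Section 2 contains the construction and the main theorems. Section 3 gives examples that can be computed by hand, including the three-dimensional counterexample. Section 4 concludes.

## 2. The Counterexample and its Smoothing Functions

For $\xi=(r,t)\in R^2$ put

$$f_1(\xi)=\max\{0,\min\{r,t\}\},\qquad f_2(\xi)=\min\{t,0\},\qquad f_3(\xi)=\min\{r,0\}.$$

These functions are linear on five sectors. Their gradients $\nabla f_1=(p,q)$, $\nabla f_2=(0,u)$ and $\nabla f_3=(w,0)$ are listed in Table 1.

**Table 1.** The five sectors in counterclockwise order.

| Sector | $p$ | $q$ | $u$ | $w$ | $(q-w,\ p-u)$ |
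|---|---|---|---|---|---|
| $0<t<r$ | 0 | 1 | 0 | 0 | $(1,0)$ |
| $0<r<t$ | 1 | 0 | 0 | 0 | $(0,1)$ |
| $r<0<t$ | 0 | 0 | 0 | 1 | $(-1,0)$ |
| $r<0,\ t<0$ | 0 | 0 | 1 | 1 | $(-1,-1)$ |
| $t<0<r$ | 0 | 0 | 1 | 0 | $(0,-1)$ |

Every row of the table satisfies

$$pu\le0,\qquad qw\le0,\qquad p+q+u+w\ge1, \tag{2}$$

and on the closure of its sector it satisfies

$$(q-w)r+(p-u)t\ge0. \tag{3}$$

For any real numbers satisfying (2), the vector $(q-w,p-u)$ is nonzero. Indeed, $p=u$ and $q=w$ would force $p=q=u=w=0$. On the other hand, the last column of Table 1 winds once around the origin. Our plan is to encode (2) in principal minors. Six coordinates do this, and sixteen more keep the derivatives of a smoothing function in the range where the encoding is valid.

**Construction 1.** Let $n=22$ and $0<\gamma<1/7$. The number $\gamma$ will be fixed in Lemma 4.

(S.0) Split $\{7,\dots,22\}$ into four groups $G_0,\dots,G_3$ of four consecutive indices. Let $V$ be the $2\times22$ matrix with columns

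$$v_1=v_4=(1,1)^T,\qquad v_2=(2,1)^T,\qquad v_3=(1,2)^T,\qquad v_5=v_6=0,$$

and with columns $(1,0)^T,(0,1)^T,(-1,0)^T,(0,-1)^T$, in this order, in each group.

(S.1) Let $h=(f_1,f_2,f_3,f_1,f_2,f_3,0,\dots,0)^T:R^2\to R^{22}$. The gradients of $h_j$ lie in the rectangle $K_j$, where

$$K_1=K_4=[0,1]^2,\quad K_2=K_5=\{0\}\times[0,1],\quad K_3=K_6=[0,1]\times\{0\},\quad K_j=\{0\}\ \ (j\ge7).$$

(S.2) Put $g(1)=0$, $g(2)=g(3)=g(4)=1$, $g(5)=2$, $g(6)=3$, and $g(j)=k+1 \bmod 4$ for $j\in G_k$. Let $\Gamma$ be the graph on $\{1,\dots,22\}$ with the edges

$$\{1,2\},\ \{1,3\},\ \{1,4\},\ \{2,5\},\ \{3,6\},\ \{4,5\},\ \{4,6\},\ \{5,6\}$$

and the *control edges* $\{i,j\}$, for every $j$ and every $i\in G_{g(j)}$.

(S.3) Define a matrix $M$ by

$$M_{14}=M_{25}=M_{36}=M_{44}=M_{55}=M_{66}=1,\qquad M_{45}=M_{46}=M_{54}=M_{64}=-1,$$

$$M_{ij}=1/\gamma,\qquad M_{ji}=-\max_{y\in K_j}y\cdot v_i\qquad\text{for every }j\text{ and }i\in G_{g(j)},$$

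with all other entries zero.

(S.4) Choose a skew-symmetric matrix $S$, zero on the edges of $\Gamma$, such that the five matrices $M+\gamma I+S+\nabla h\,V$ are P-matrices. Set

$$A=M+\gamma I+S,\qquad F(x)=Ax+h(Vx). \tag{4}$$

We call the five matrices in (S.4) the *pieces* of $F$. The first three lemmas show that $S$ exists and that $F$ is a uniform P-function.

**Lemma 1** (compare [17]). Suppose that finitely many $n\times n$ matrices $A^1,\dots,A^m$ have positive principal minors on all cliques of a graph on $\{1,\dots,n\}$, including the single vertices. Then there is a skew-symmetric $S$, zero on the edges, such that every $A^k+S$ is a P-matrix.

**Proof.** Take a missing edge $\{i,j\}$ and add $\tau(e_ie_j^T-e_je_i^T)$ to all the matrices. Minors on the old cliques do not change. Once the edge is inserted, each new clique $C$ contains $i$ and $j$. The minor on $C$ is a quadratic polynomial in $\tau$, whose leading coefficient is the minor on $C\setminus\{i,j\}$. That set is an old clique or empty, so the coefficient is positive. Hence all new clique minors are positive for large $\tau$. Repeat until the graph is complete. ∎

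**Lemma 2** (compare [13,18]). Suppose that $R^n$ is covered by finitely many closed polyhedral cones, on each of which $F$ agrees with a linear map given by a P-matrix. Then $F$ is a uniform P-function.

**Proof.** We first show by induction on $n$ that a map $T$ is injective if it agrees, on each member of a finite cover of $R^n$ by closed polyhedra, with an affine map whose matrix is a P-matrix. On each line parallel to $e_1$, the function $T_1$ is piecewise affine with positive slopes. This settles $n=1$. It also shows that $\Phi(x)=(T_1(x),x_2,\dots,x_n)$ is a bijection with a piecewise affine inverse. Fix the first argument of $T\circ\Phi^{-1}$. The last $n-1$ components then form a piecewise affine map whose matrices are Schur complements of P-matrices, hence P-matrices. This map is injective by induction, and so is $T$.

Now let $d=x-y\ne0$, and suppose that $d_i(F_i(x)-F_i(y))\le0$ for all $i$. Keep only the variables and components in the support of $d$, fixing the other variables at their common values. Add to the resulting map the diagonal linear map with entries $-(F_i(x)-F_i(y))/d_i\ge0$. The sum has P-matrix pieces and takes the same value at two distinct points, a contradiction.

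Finally, the pairs $(x-y,F(x)-F(y))$ form a finite union of polyhedral cones. Since $F$ is Lipschitz, the pairs with $\|x-y\|=1$ form a compact set. On it, $\max_i(x_i-y_i)(F_i(x)-F_i(y))$ has a positive minimum $\kappa$. Homogeneity completes the proof. ∎

**Lemma 3.** Step (S.4) can be carried out, and the function (4) is a uniform P-function.

**Proof.** There are no edges within a group, and the groups are joined in a cycle of length four. Each of the indices $1,\dots,6$ is joined to one group, and adjacent ones are joined to different groups. So $\{4,5,6\}$ is the only clique with more than two vertices.

Let $N$ be a $22\times2$ matrix with rows $N_j\in K_j$. Write its first six rows as

$$(p,q),\quad(0,u),\quad(w,0),\quad(p',q'),\quad(0,u'),\quad(w',0),$$

and put $\sigma=p+q$, $\sigma'=p'+q'$. The matrix $M+NV$ has entries $M_{ij}+N_iv_j$, and its diagonal is $(\sigma,u,w,1+\sigma',1,1,0,\dots,0)$. Table 2 lists the maximal cliques within $\{1,\dots,6\}$.

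**Table 2.** Principal submatrices of $M+NV$.

| Clique | Submatrix | Minor |
|---|---|---|
| $\{1,2\}$ | $\begin{pmatrix}p+q&2p+q\\ u&u\end{pmatrix}$ | $-pu$ |
| $\{1,3\}$ | $\begin{pmatrix}p+q&p+2q\\ w&w\end{pmatrix}$ | $-qw$ |
| $\{1,4\}$ | $\begin{pmatrix}\sigma&1+\sigma\\ \sigma'&1+\sigma'\end{pmatrix}$ | $\sigma-\sigma'$ |
| $\{2,5\}$ | $\begin{pmatrix}u&1\\ u'&1\end{pmatrix}$ | $u-u'$ |
| $\{3,6\}$ | $\begin{pmatrix}w&1\\ w'&1\end{pmatrix}$ | $w-w'$ |
| $\{4,5,6\}$ | $\begin{pmatrix}1+\sigma'&-1&-1\\ u'-1&1&0\\ w'-1&0&1\end{pmatrix}$ | $\sigma'+u'+w'-1$ |

The minors on $\{4,5\}$, $\{4,6\}$ and $\{5,6\}$ are $\sigma'+u'$, $\sigma'+w'$ and $1$. The minor on a control edge with $i\in G_{g(j)}$ is $-(M_{ji}+N_jv_i)/\gamma\ge0$.

If $N$ is one of the five values of $\nabla h$, the primed and unprimed variables agree. By (2), all clique minors are then nonnegative. So each clique submatrix is a $P_0$-matrix, and adding $\gamma I$ makes it a P-matrix. Lemmas 1 and 2 now apply. ∎

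For any $22\times22$ matrix $J$, let $N(J)$ consist of columns $7$ and $8$ of $J-A$, and define $E(J)$ by

$$J=A+N(J)V+E(J).$$

Since $v_7,v_8$ are the unit vectors, $E(J)=0$ if and only if $J$ agrees with $A$ on $\ker V$. With $N=N(J)$, put

$$\omega(J)=(N_{12}-N_{31},\ N_{11}-N_{22}),\qquad \mathcal U=\{J:\ \|N(J)\|<2,\ \|E(J)\|<\gamma\}.$$

The map $\omega$ is affine, and $\mathcal U$ is open, bounded and convex. The pieces of $F$ lie in $\mathcal U$, and their values under $\omega$ form the last column of Table 1. We call $J$ *admissible* if $J\in\overline{\mathcal U}$ and all its principal minors of order at most three are at least $-\gamma$.

**Lemma 4.** If $\gamma$ is small enough, then for any choice of $S$, every admissible $J$ satisfies $\|N(J)\|<2$ and $\omega(J)\neq0$.

**Proof.** Let $J$ be admissible and $N=N(J)$. No entry of $S$ occurs in a clique minor. We have $|N_iv_j|\le6$, so the diagonal entries of $J$ are at most $9$ in absolute value. For $i\in G_{g(j)}$ we have $J_{ij}\ge1/\gamma-7>0$ and $J_{ij}J_{ji}\le J_{ii}J_{jj}+\gamma\le82$. Hence

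$$N_jv_i\le\max_{y\in K_j}y\cdot v_i+\gamma+\frac{82\gamma}{1-7\gamma}.$$

Here $v_i$ runs through the four signed unit vectors. Thus $N_j$ is within $O(\gamma)$ of $K_j\subseteq[0,1]^2$, with an absolute constant. This proves the first assertion.

Suppose that the second assertion fails for a sequence $\gamma\downarrow0$. Along a subsequence, the corresponding matrices $N$ converge to a matrix with rows in the rectangles $K_j$. The leading $6\times6$ block of $M$ does not depend on $\gamma$, so all six minors in Table 2 are nonnegative for this limit. The first two minors, and the sum of the last four, give (2). But the limit also satisfies $(q-w,p-u)=0$, which is impossible. ∎

From now on we fix such a $\gamma$, a matrix $S$, and the function $F$ in (4). Let $\tilde F$ be a smoothing function of $F$ on an open box $B\ni0$. For $x\in B$, let $D(x)$ be the set of all finite limits of $\nabla\tilde F(x_k,\mu_k)$ along sequences with

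$$x_k\to x,\qquad\mu_k\downarrow0,\qquad\tilde F(x_k,\mu_k)\to F(x).$$

The main proof uses only the following properties, which we will verify for both classes of smoothing functions.

**Assumption 1.**

(i) For all $x$ in a dense subset of $B$, $\nabla\tilde F(x,\mu)$ converges to a piece of $F$ as $\mu\downarrow0$.

(ii) There is $\bar x\in B\cap\ker V$ such that $E(J)=0$ for all $J\in D(\bar x)$.

(iii) Every neighborhood of $\bar x$ contains a square

$$Q=\{z+re_7+te_8:\ |r|,|t|\le\rho\},\qquad z\in\ker V,\quad\rho>0,$$

such that, for each $x$ on its boundary curve, there is a linear hyperplane on which all matrices in $D(x)\cup\partial F(x)$ agree.

For the tame case we use the following facts about a fixed o-minimal structure (see [7]).

- Sets described by first-order formulas in definable sets are definable, and a definable family of nonempty sets has a definable selection.
- A definable real function of $\mu$ has a limit in $[-\infty,\infty]$ as $\mu\downarrow0$.
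- Finitely many definable sets and functions admit a finite cylindrical decomposition into $C^1$ cells that is compatible with the sets and on whose cells the functions are $C^1$.
- Definable maps do not increase dimension, and a definable subset of $R^m$ has dimension $m$ exactly when it has interior points.

"For generic $y\in R^m$" means outside a definable set of dimension less than $m$.

**Lemma 5** (compare [19]). Let $Y\subseteq R^m$ be open and definable.

(a) Let $\phi:Y\times(0,1)\to R$ be definable, with a finite pointwise limit $\phi_0$ as $\mu\downarrow0$. For generic $y\in Y$, the functions $\phi_0$ and $\phi(\cdot,\mu)$, for small $\mu$, are differentiable at $y$, and $\nabla\phi(y,\mu)\to\nabla\phi_0(y)$.

(b) Let $\tilde F$ be definable, and let $s:Y\to B$ be definable, with $s$ and $F\circ s$ of class $C^1$. For generic $y\in Y$,

$$J\,\nabla s(y)=\nabla(F\circ s)(y)\qquad\text{for all }J\in D(s(y)). \tag{5}$$

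**Proof.** In both parts the exceptional set is definable. Suppose that it contains an open box $Y'$.

(a) Take a cell decomposition adapted to $\phi$. Over an open cell in $Y'$, the lowest band in $0<\mu<1$ has the form $0<\mu<\nu(y)$, with $\nu$ positive and continuous. After shrinking $Y'$, we may therefore assume that $\phi$ is $C^1$ on $Y'\times(0,\mu_0)$ and that $\phi_0$ is $C^1$ on $Y'$. Subtracting $\phi_0$, we may assume $\phi_0=0$.

At each point of $Y'$, some partial derivative of $\phi$ has a nonzero limit, possibly infinite. So $Y'$ is covered by the countably many relatively closed sets

$$\{y\in Y':\ \epsilon\,\partial_i\phi(y,\mu)\ge1/k\ \text{ for all }\mu<1/k\},\qquad\epsilon=\pm1,\quad1\le i\le m,\quad k>1/\mu_0,$$

with $k$ an integer. By Baire's theorem one of them contains a box. Integration along a segment parallel to $e_i$ in that box contradicts $\phi(\cdot,\mu)\to0$.

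(b) Select definably a matrix $J(y)\in D(s(y))$ that violates (5), for $y\in Y'$. The function

$$e(y,\mu)=\inf_{x\in B}\Big(\|x-s(y)\|+\|\tilde F(x,\mu)-F(s(y))\|+\|\nabla\tilde F(x,\mu)-J(y)\|\Big)$$

is definable and has lower limit zero as $\mu\downarrow0$. Hence its limit is zero. Select definably a point $x(y,\mu)$ at which the expression in parentheses is less than $e(y,\mu)+\mu$. Apply (a) to the components of $x(y,\mu)$ and of $\tilde F(x(y,\mu),\mu)$, which converge to $s(y)$ and $F(s(y))$. For generic $y\in Y'$ we can then pass to the limit in

$$\nabla_y\big[\tilde F(x(y,\mu),\mu)\big]=\nabla\tilde F(x(y,\mu),\mu)\,\nabla_yx(y,\mu).$$

This gives (5) for $J(y)$, a contradiction. ∎

**Lemma 6.** If $\tilde F$ is componentwise gradient consistent or tame, then Assumption 1 holds.

**Proof.** The space is partitioned into $\ker V$, five *walls* and five open *chambers*. These are the preimages under $V$ of the origin, the five open boundary rays and the five open sectors.

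Suppose that $\tilde F$ is componentwise gradient consistent, so that $D(x)\cup\partial F(x)\subseteq\partial_CF(x)$. In a chamber, $\partial_CF(x)$ is a single piece. On a wall, all its members agree on the hyperplane containing that wall. At $x=0$, all its members agree with $A$ on $\ker V$. So (i)–(iii) hold with $\bar x=z=0$.

Suppose that $\tilde F$ is tame. Lemma 5(a) gives (i). Lemma 5(b), applied to a linear parametrization of $B\cap\ker V$, gives (ii).

For (iii), apply Lemma 5(b) to the identity map on each chamber intersected with $B$. Outside a definable set $Z_1\subset B$ of dimension at most $n-1$, the set $D(x)\cup\partial F(x)$ is a single matrix. Decompose $Z_1$ into $C^1$ cells, each contained in a chamber, a wall or $\ker V$. A cell of dimension $n-1$ is the image of an open subset of $R^{n-1}$ under a definable $C^1$ embedding $s$. Every piece active at a point of the cell agrees with $F$ on the whole cell. So $F\circ s$ is $C^1$, and the identity in (5) holds for all $J\in\partial F(s(y))$. By Lemma 5(b), it holds for all $J\in D(s(y))$ at generic $y$. Hence the hyperplane required in (iii) exists at every point outside a definable set $Z$ of dimension at most $n-2$.

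Write $x=z+re_7+te_8$ with $(r,t)=Vx$ and $z\in\ker V$. The map $x\mapsto(z,\|Vx\|)$ takes values in a space of dimension $n-1$, so the image of $Z$ has no interior points. Choose $(z,\rho)$ outside this image, with $\rho>0$, arbitrarily close to $(\bar x,0)$. The boundary curve of the corresponding square misses $Z$. ∎

**Theorem 1.** The function $F:R^{22}\to R^{22}$ in (4) is a piecewise linear uniform P-function with five pieces. Let $\tilde F$ be a smoothing function of $F$ on an open box $B\ni0$, and suppose that $\tilde F$ is tame or componentwise gradient consistent. Then for every sufficiently small $\mu>0$ there is $x_\mu\in B$ such that $\nabla\tilde F(x_\mu,\mu)$ lies in the compact set $\overline{\mathcal U}$ and has a principal minor, of order at most three, less than $-\gamma$. In particular, $\tilde F(\cdot,\mu)$ is not a $P_0$-function.

**Proof.** The first assertion is Lemma 3. Suppose that the second fails along a sequence $\mu_k\downarrow0$, and put $J_k(x)=\nabla\tilde F(x,\mu_k)$. Then

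$$J_k(x)\text{ is admissible whenever }x\in B\text{ and }J_k(x)\in\overline{\mathcal U}. \tag{6}$$

Assumption 1 holds by Lemma 6.

*Step 1. The Jacobians stay in $\mathcal U$ near $\bar x$.* By (ii) and the compactness of $\overline{\mathcal U}$, there is $\eta>0$ such that

$$\mu\le\eta,\quad\|x-\bar x\|\le\eta,\quad\|\tilde F(x,\mu)-F(\bar x)\|\le\eta,\quad\nabla\tilde F(x,\mu)\in\overline{\mathcal U}\quad\Longrightarrow\quad\|E(\nabla\tilde F(x,\mu))\|<\gamma. \tag{7}$$

Let $L\ge1$ bound the operator norms of the matrices in $\overline{\mathcal U}$. Then $F$ is $L$-Lipschitz. Let $U\subseteq B$ be an open ball about $\bar x$ of radius at most $\eta/(4L)$. By (i) there is $x^0\in U$ such that, for all large $k$,

$$\mu_k\le\eta,\qquad J_k(x^0)\in\mathcal U,\qquad\|\tilde F(x^0,\mu_k)-F(x^0)\|\le\eta/4.$$

Fix such a $k$. Suppose that $J_k$ leaves $\mathcal U$ along a segment in $U$ starting at $x^0$, and let $x$ be the first point where this happens. On $[x^0,x]$ we have $J_k\in\overline{\mathcal U}$, so

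$$\|\tilde F(x,\mu_k)-F(\bar x)\|\le L\|x-x^0\|+\eta/4+L\|x^0-\bar x\|\le\eta.$$

Now (7) gives $\|E(J_k(x))\|<\gamma$, while (6) and Lemma 4 give $\|N(J_k(x))\|<2$. Thus $J_k(x)\in\mathcal U$, a contradiction.

Hence, for large $k$, the matrix $J_k(x)$ is admissible for all $x\in U$. By Lemma 4,

$$\omega(J_k(x))\neq0\qquad\text{for all }x\in U. \tag{8}$$

Moreover, the maps $\tilde F(\cdot,\mu_k)$ are $L$-Lipschitz on $U$, so they converge to $F$ uniformly there.

*Step 2. The winding number is one.* Take a square $Q\subset U$ as in (iii), with boundary curve $C$. Let $J_k^0(x)$ be the average of $\nabla F$ over the ball of radius $\mu_k$ about $x$. It is continuous in $x$. If $x_k\to x$, every limit point of $J_k^0(x_k)$ lies in $\partial F(x)$. We claim that, for large $k$, neither of the homotopies

$$(1-\theta)\,\omega(J_k(x))+\theta\,\omega(J_k^0(x)),\qquad(1-\theta)\,\omega(J_k^0(x))+\theta\,Vx$$

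vanishes for $x\in C$ and $\theta\in[0,1]$. Otherwise, passing to a subsequence, we obtain $x\in C$, $\theta\in[0,1]$, an admissible $J\in D(x)$ and $J^0\in\partial F(x)$ such that

$$\omega\big((1-\theta)J+\theta J^0\big)=0\qquad\text{or}\qquad(1-\theta)\,\omega(J^0)+\theta\,Vx=0. \tag{9}$$

By (iii), $J$ and the pieces active at $x$ agree on a hyperplane, with normal $\nu$, say. So they belong to the family $\{J+y\nu^T:y\in R^n\}$, on which every minor is an affine function of $y$. These matrices are admissible and $\overline{\mathcal U}$ is convex, so all their convex combinations are admissible. Lemma 4 therefore excludes the first equation in (9) and shows that $\omega(J^0)\ne0$.

By (3) we have $\omega(J^0)\cdot Vx\ge0$, and $Vx\ne0$ on $C$. Taking the inner product of the second equation in (9) with $Vx$ gives $\theta=0$. Then $\omega(J^0)=0$, a contradiction. This proves the claim.

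Thus, for large $k$, the map $\omega\circ J_k:C\to R^2\setminus\{0\}$ is homotopic to $x\mapsto Vx=(r,t)$, and its winding number is one. By (8) it extends continuously over $Q$ without a zero, so its winding number is zero. This contradiction completes the proof. ∎

Since $\overline{\mathcal U}$ is compact, there is $\lambda_0>0$, depending only on $F$, such that the regularized maps $\tilde F(x,\mu)+\lambda x$ with $0\le\lambda\le\lambda_0$ also fail to be $P_0$-functions for small $\mu$. The loss of the $P_0$ property also occurs in every dimension $n>22$. To see this, take $(x,x')\mapsto(F(x),x')$ and restrict the first 22 components of its smoothing function to $x'=0$.

The next result shows that it does not help to let the coefficients of a formula depend on $\mu$ in an arbitrary way.

**Corollary 1.** Let $B=(-1,1)^{22}$ and $\Theta\subseteq R^m$. Let $T:B\times\Theta\to R^{22}$ be tame, with each $T(\cdot,\theta)$ of class $C^1$. Then there is $\varepsilon>0$ such that

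$$\sup_{x\in B}\|T(x,\theta)-F(x)\|\ge\varepsilon$$

whenever $T(\cdot,\theta)$ is a $P_0$-function.

**Proof.** Otherwise, for each $\mu\in(0,1)$, there is a $\theta$ for which $T(\cdot,\theta)$ is a $P_0$-function within $\mu$ of $F$ on $B$. This condition is definable, so we can select $\theta(\mu)$ definably. Then $T(x,\theta(\mu))$ is a tame smoothing function that contradicts Theorem 1. ∎

We now return to the merit function. For $l,c\in R^n$, a *translate* of Problem (1) is the problem defined by $F(x+l)+c$, with smoothing function $\tilde F(x+l,\mu)+c$. Each translate is defined by a uniform P-function and has exactly one solution.

**Theorem 2.** Let $F$ be the function (4), and let $\tilde F$ be a tame or componentwise gradient consistent smoothing function of $F$ on $R^{22}$.

(a) For every sufficiently small $\mu>0$ there is a translate for which $\Psi_\mu$ has a stationary point with $\Psi_\mu>0$.

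(b) There are a single translate, a point $y^*$ that does not solve it, and sequences $\mu_k\downarrow0$ and $y_k\to y^*$ such that $\nabla\Psi_{\mu_k}(y_k)\to0$.

**Proof.** Put $\psi_\mu=\frac12\varphi_\mu^2$. Its gradient is continuous jointly in $(a,b)$ and $\mu\ge0$. We first show that for all $\mu\ge0$, $d>0$ and $\zeta\in R$ there is $(a,b)$ with

$$\nabla\psi_\mu(a,b)=\zeta\,(d,1). \tag{10}$$

The ray $\chi(\tau)=(1,1)-\tau(d,1)$ meets the closed Euclidean unit disc for $\tau\in[\tau_1,\tau_2]$, where $0<\tau_1<1/(d+1)<\tau_2$. If $(a,b)=\varrho\,\chi(\tau)$ with $\varrho=\sqrt{a^2+b^2+\mu}$, then

$$\nabla\psi_\mu(a,b)=\varrho\,\tau\big(1-(d+1)\tau\big)\,(d,1).$$

For $\mu>0$, each $\tau\in(\tau_1,\tau_2)$ is allowed, with $\varrho=\sqrt{\mu/(1-\chi\cdot\chi)}$. The scalar factor runs continuously from $+\infty$ to $-\infty$. For $\mu=0$, we may take $\tau\in\{\tau_1,\tau_2\}$ and any $\varrho\ge0$. This proves (10).

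Next, let $J$ have a negative principal minor. Then $\det(J+\Delta)<0$ for a positive diagonal matrix $\Delta$ whose entries are small on the indices of that minor and large elsewhere. The determinant is positive when $\Delta$ is a large multiple of $I$. So there are a positive diagonal $\Delta$ and $z\ne0$ with $(\Delta+J^T)z=0$. By (10), for any given $\mu\ge0$ there are $a,b\in R^n$ with

$$\nabla\psi_\mu(a_i,b_i)=(\Delta_{ii}z_i,\ z_i),\qquad i=1,\dots,n. \tag{11}$$

For (a), take $J=\nabla\tilde F(x_\mu,\mu)$ from Theorem 1, and put $l=x_\mu-a$ and $c=b-\tilde F(x_\mu,\mu)$. Then $\nabla\Psi_\mu(a)=\Delta z+J^Tz=0$. Also $\Psi_\mu(a)>0$, because $z\neq0$.

For (b), we need points $x_\mu$ at which the values of $\tilde F$ also converge. The proof of Theorem 1 uses (6) only at points of $U$ where $\|\tilde F(x,\mu_k)-F(\bar x)\|\le\eta$, and $\eta$ can be taken arbitrarily small. Hence we can choose $\mu_k\downarrow0$ and points $x_{\mu_k}$ as in that theorem with

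$$x_{\mu_k}\to\bar x,\qquad\tilde F(x_{\mu_k},\mu_k)\to F(\bar x),\qquad\nabla\tilde F(x_{\mu_k},\mu_k)\to J.$$

The matrix $J$ has a principal minor at most $-\gamma$. Use (11) with $\mu=0$, and put

$$l=\bar x-a,\qquad c=b-F(\bar x),\qquad y_k=x_{\mu_k}-l,\qquad y^*=a.$$

Then $\nabla\Psi_{\mu_k}(y_k)\to\Delta z+J^Tz=0$. Since $z\ne0$, some $\varphi_0(a_i,b_i)$ is nonzero, so $y^*$ is not a solution. ∎

Thus vanishing smoothed gradients do not certify a solution. Theorem 2 does not assert that a particular line search generates the sequence $y_k$.

## 3. Examples

If gradient consistency with respect to $\partial F$ is required, as in the definition in [4], three variables suffice.

**Example 1.** Let $\xi=(x_1+x_2,\ x_1+x_3)$ and

$$F(x)=x+12\begin{pmatrix}f_1(\xi)\\ f_2(\xi)-x_3\\ f_3(\xi)\end{pmatrix}=x+12\begin{pmatrix}\max\{0,\ x_1+\min\{x_2,x_3\}\}\\ \min\{x_1,-x_3\}\\ \min\{x_1+x_2,\ 0\}\end{pmatrix}.$$

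*This is a uniform P-function. For every gradient consistent smoothing function of $F$ on $R^3$ and all small $\mu$, some Jacobian $\nabla\tilde F(x,\mu)$ has a principal minor less than $-1$.*

The pieces are

$$I+12\begin{pmatrix}p+q&p&q\\ u&0&u-1\\ w&w&0\end{pmatrix}, \tag{12}$$

with $(p,q,u,w)$ from Table 1. The matrix multiplied by $12$ has a nonnegative diagonal, and its principal minors of order two are $-pu=0$, $-qw=0$ and $(1-u)w\ge0$. Its first or third row vanishes, so its determinant is zero. Hence the pieces are P-matrices, and Lemma 2 applies.

Suppose that the second assertion fails along a sequence $\mu_k\downarrow0$. For a $3\times3$ matrix put $\omega(J)=(J_{13}-J_{31},J_{12}-J_{21})/12$, and let $\omega_k(\xi)=\omega(\nabla\tilde F((0,\xi),\mu_k))$. By Brouwer's theorem, the map that projects $\xi-\omega_k(\xi)$ onto the Euclidean unit disc has a fixed point $\xi_k$. Thus $\omega_k(\xi_k)=-\lambda_k\xi_k$ with $\lambda_k\ge0$, and $\lambda_k=0$ unless $\xi_k$ is on the unit circle.

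By gradient consistency, along a subsequence $\xi_k\to\xi$ and the Jacobians converge to some $J\in\partial F(0,\xi)$. This matrix has the form (12), where $(p,q,u,w)$ is a convex combination of the rows of Table 1 active at $\xi$. Inequality (3) gives $\omega(J)\cdot\xi\ge0$, so $\omega(J)=0$. Hence $p=u$ and $q=w$. Since $p+q+u+w\ge1$, the number $m=\max\{p,q\}$ is at least $1/4$. One of the minors of $J$ on $\{1,2\}$ and $\{1,3\}$ equals

$$1+12(p+q)-144m^2\le1+24m-144m^2\le-2,$$

a contradiction.

**Example 2.** Smooth each maximum and minimum in Example 1 by the exponential formula used in [4]. That is, replace $\max\{a,b\}$ by $\mu\ln(e^{a/\mu}+e^{b/\mu})$, and use $\min\{a,b\}=-\max\{-a,-b\}$. At the origin the Jacobian has the form (12) with $p=q=1/6$ and $u=w=1/2$. So for every $\mu>0$,

$$\nabla\tilde F(0,\mu)=\begin{pmatrix}5&2&2\\ 6&1&-6\\ 6&6&1\end{pmatrix}.$$

The minors on $\{1,2\}$ and $\{1,3\}$ both equal $-7$.

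**Example 3.** Independent kinks cause no difficulty, by a standard argument. Let

$$F(x)=Ax+c+\sum_{j=1}^m a_j\,|b_j^Tx|$$

be a $P_0$-function, with $b_1,\dots,b_m$ linearly independent. All sign patterns occur on open sets, so $A+\sum_js_ja_jb_j^T$ is a $P_0$-matrix for every $s\in\{-1,1\}^m$. Each minor is affine in each $s_j$, so the same holds for $s\in[-1,1]^m$. Replacing $|\tau|$ by $\sqrt{\tau^2+\mu}$ therefore gives a tame $P_0$ smoothing function. In Table 1, by contrast, five rays meet at the origin, and only some combinations of slopes occur.

## 4. Conclusions

The $P_0$ theory of smooth complementarity problems cannot in general be transferred to nonsmooth functions by a tame or componentwise gradient consistent smoothing that keeps the $P_0$ property. One piecewise linear uniform P-function on $R^{22}$ defeats all such smoothing functions. It also stays at a positive distance from the $C^1$ $P_0$-functions in any one tame family. For gradient consistency with respect to Clarke's generalized Jacobian, the failure occurs in $R^3$.

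We do not claim that these dimensions are minimal, and the theorems make no assertion about smoothing functions that are neither tame nor componentwise gradient consistent. Within the two classes, a guarantee that a smoothing descent method solves Problem (1) needs either more structure on $F$, such as monotonicity or independent kinks, or an argument beyond stationarity of the merit function.
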